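# Certifying Fair PCA against All Classifiers with a Finite-Degree MMD

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair PCA seeks a projection under which two protected groups have the same distribution. Existing methods control two moments or a kernel discrepancy, and neither bounds the advantage of an arbitrary downstream classifier. We prove that a random projection closes this gap for log-concave groups. If dimension $n$ is reduced to $d\le n^{k/(k+1)-\zeta}$, the Bayes posterior of the protected attribute is asymptotically a logistic function of a polynomial of degree $k$. Consequently, a normalized polynomial MMD, computable in polynomial time from polynomially many samples, certifies fairness against all classifiers. The exponent is optimal for every $k$, and the result covers dimensions at which neither projected group is close to Gaussian.

## 1 Introduction

Olfat and Aswani (2019) define fair PCA through the advantage of classifiers that try to recover the protected attribute. Their algorithm, FPCA, matches group means and covariances. Lee, Kim, Olfat, Hasegawa-Johnson and Yoo (2022) observe that two moments can hide a large difference between the groups, and their MbF-PCA constrains the maximum mean discrepancy (MMD) instead. They assume that this constraint is feasible, and suggest that high dimension makes the assumption plausible.

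The underlying goal is that *no* classifier can recover the attribute, which means that the total variation distance is small. We ask when a finite computation can certify this, and how many fair components can exist.

Our contributions are the following.

- After a random projection to $d\le n^{k/(k+1)-\zeta}$ dimensions, polynomial classifiers of degree $k$ are asymptotically optimal for separating any two well-conditioned log-concave groups (Section 3).
- A normalized MMD therefore certifies total variation fairness. Any subspace on which $k$ moments agree can be rounded to a fully fair one (Sections 4 and 5).
- The exponent $k/(k+1)$ is sharp. For $k=2$ and for odd $k$, it cannot be improved even by optimizing over all projections (Section 6).

All proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Notations

Let $St(n,d)=\{V\in\mathbb R^{n\times d}:V^\top V=I\}$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. A law is isotropic if it has mean zero and identity covariance. The groups have laws $P_0,P_1$, and $Q_a$ is the law of $V^\top X$ under $P_a$.

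### 2.2 Fairness metrics

For a family $\mathcal F$ of binary classifiers, put
$$\Delta_A(\mathcal F)=\sup_{g\in\mathcal F}|\mathbb E_{Q_0}g-\mathbb E_{Q_1}g|.$$
For the family of all classifiers this equals $\mathrm{TV}(Q_0,Q_1)$, which thus bounds every downstream demographic parity gap. Let $\mathcal F_k$ consist of the classifiers $\mathbf 1\{q>0\}$ with $q$ a polynomial of degree at most $k$.

## 3 A certificate of fairness for PCA

**Definition 1.** The normalized MMD of degree $k$ is
$$\mathrm{nMMD}_k=\sup\{|\mathbb E_{Q_0}q-\mathbb E_{Q_1}q|:\ \deg q\le k,\ \mathbb E_{Q_0}q^2+\mathbb E_{Q_1}q^2\le1\}.$$

It vanishes exactly when the moments of order at most $k$ agree.

**Theorem 1.** *Fix $k\ge2$, $L\ge1$ and $\zeta>0$. There is a sequence $\varepsilon_n\to0$ with the following property. Let $P_0,P_1$ be log-concave laws on $\mathbb R^n$ with covariances between $L^{-1}I$ and $LI$. Let $d\le n^{k/(k+1)-\zeta}$, and let $V$ be uniform on $St(n,d)$. With probability at least $1-1/n$, there is a polynomial $q$ of degree at most $k$ such that*
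$$\int\big|\,dQ_0-dQ_1-\tanh(q/2)\,(dQ_0+dQ_1)\big|\le\varepsilon_n. \tag{1}$$

With equal group priors, (1) says that the posterior probability of group 0 is close in $L^1$ to $1/(1+e^{-q})$. No moments are assumed to match. Every $d\le n^{1-\delta}$ is covered by a fixed degree $k=\max(2,\lfloor1/\delta\rfloor)$.

**Corollary 1.** *On the event of Theorem 1:*

*(A) $\mathrm{TV}(Q_0,Q_1)\le\Delta_A(\mathcal F_k)+\varepsilon_n$.*

*(B) $\tfrac12\mathrm{nMMD}_k^2\le \mathrm{TV}(Q_0,Q_1)\le C_k(\mathrm{nMMD}_k+\sqrt{\varepsilon_n})$.*

**Remark 1.** Some randomness in $V$ is necessary. For a fixed $V$, any log-concave pair $Q_0,Q_1$ can be obtained by appending independent Gaussian coordinates.

## 4 Statistical properties of the certificate

**Proposition 1.** *Let $Q_0,Q_1$ be log-concave densities on $\mathbb R^d$, let $r=\binom{d+k}{k}$, and let $\varepsilon\in(0,1)$. From $C_kr^2/\varepsilon^2$ samples per group, the plug-in estimate of $\mathrm{nMMD}_k$ has error at most $\varepsilon$ with probability at least $0.99$. It is computed by solving one $r\times r$ linear system.*

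With Corollary 1(B), this gives a polynomial-time audit against all classifiers for each fixed $k$.

## 5 From moment matching to fair PCA

**Corollary 2.** *Let the groups be log-concave on $\mathbb R^p$. Suppose that their projections by $U\in St(p,n)$ have the same moments up to order $k\ge 2$, with common covariance $S\succ0$. Let $d\le n^{k/(k+1)-\zeta}$, draw $V_0$ uniformly from $St(n,d)$, and let $V$ be an orthonormal basis of the range of $US^{-1/2}V_0$.*

*Then each component of $V$ has variance at least $\lambda_{\min}(S)$. With probability at least $1-1/n$, we have $\mathrm{TV}(Q_0,Q_1)\le C_k\sqrt{\varepsilon_n}$.*

In particular, $d^{3/2+o(1)}$ components with exactly matched means and covariances yield $d$ components that are asymptotically fair against every classifier.

## 6 Limits of feasibility

**Theorem 2.** *Fix $k\ge2$ and $\zeta>0$, and let $n^{k/(k+1)+\zeta}\le d\le n$. There are isotropic log-concave laws $P_0,P_1$ on $\mathbb R^n$, with equal moments up to order $k$, such that:*

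*(A) $\mathrm{TV}(Q_0,Q_1)\to1$ in probability for uniform $V$.*

*(B) If $k=2$ or $k$ is odd, then $\mathrm{TV}(Q_0,Q_1)\to1$ uniformly over all $V\in St(n,d)$.*

*(C) If $k=2$, the RBF-kernel MMD is nevertheless $O(n^{-1/2})$ for every $V$ and every bandwidth.*

Since $\mathrm{nMMD}_k=0$ in these examples, the exponent in Theorem 1 is optimal. Part (C) shows that a small RBF MMD is not itself a certificate. In that example every projection nearly satisfies the MbF-PCA constraint, while a cubic classifier recovers the group almost perfectly.

## 7 Related Work

### 7.1 Fair PCA

Kleindessner, Donini, Russell and Zafar (2023) solve the mean-matching problem exactly and treat covariances approximately. Lee, Cho, Yun and Yun (2023) give sample guarantees for removing the mean difference and the leading directions of the second-moment difference. These guarantees do not cover arbitrary classifiers on non-Gaussian groups. Definition 1 is a polynomial version of the kernel Fisher discriminant statistic of Harchaoui, Bach and Moulines (2007).

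### 7.2 Random projections

The closest results compare one projected law with a Gaussian. They begin with Sudakov (1978) and Diaconis and Freedman (1984). For log-concave laws, Klartag (2007) and Eldan and Klartag (2008) reach dimension $n^c$. Hu (arXiv:2608.01081) and Klartag (arXiv:2610.16740) obtain optimal one-dimensional rates.

Gaussian approximation cannot prove Theorem 1. The proof of Theorem 2 shows that every marginal of the cube of dimension $n^{3/4+\zeta}$ is nearly singular to the standard Gaussian. We show instead that the projected log-density is nearly a polynomial, and compare the two groups directly.

Several ideas are borrowed:

- Second moments over Gaussian projections, computed with two independent copies, appear in Reeves (arXiv:1612.09252).
- Reeves and Pfister (2016) study posteriors under successive random measurements. Conditioning on all but a few measurements is the cavity method.
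- Trace potentials for posterior covariances come from stochastic localization (Eldan 2013; Chen 2021).
- Cumulant estimates related to Lemma 1 drive the recent proofs of the KLS conjecture; see Bizeul, Klartag and Lehec (arXiv:2610.05474). We need only the earlier logarithmic bound.

## 8 Conclusion and Future Works

For randomly projected log-concave groups, fairness against all classifiers reduces to finitely many moments, and we have determined how many are needed. Three questions remain. Our sequence $\varepsilon_n$ has no explicit rate. Theorem 2(B) is not proved for even $k\ge4$. Finally, it would be useful to weaken log-concavity.

---

# Supplementary Material

## A Background

We use the following published facts.

**(F1)** A log-concave law on $\mathbb R^n$ with covariance $A$ satisfies $\operatorname{Var}f\le C_P\,\mathbb E|\nabla f|^2$ with $C_P\le C\log(n+1)\|A\|$ (Klartag, *Logarithmic bounds for isoperimetry and slices of convex sets*, 2023).

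**(F2)** Under a log-concave law, a nonzero polynomial $f$ of degree at most $j$ satisfies $\|f\|_{L^r}\le C_{j,r}\|f\|_{L^2}$ and $\mathbb P(|f|\le\epsilon\|f\|_{L^2})\le C_j\epsilon^{1/j}$ (Carbery and Wright 2001).

**(F3)** An isotropic log-concave density on $\mathbb R^n$ is at most $e^{Cn\log(n+1)}$, and at least $e^{-Cn}$ on the ball of radius $1/9$ (Lovász and Vempala 2007, Theorem 5.14). We also use two standard low-dimensional bounds. In dimensions one and two the density is at most $Ce^{-c|x|}$. In dimension one its value at the $u$-quantile is at least $c\min(u,1-u)$.

**(F4)** Let $\rho$ be a smooth positive log-concave density and $g$ a bounded function. Then $\rho=\int\rho_I\,d\nu(I)$, where each $\rho_I$ is a log-concave probability measure on an interval or a point, and $\mathbb E_{\rho_I}g=\mathbb E_\rho g$. Moreover, a single 1-Lipschitz function is affine with slope one on each interval (Klartag, *Needle decompositions in Riemannian geometry*, 2017, Theorems 1.2 and 1.5). Applying Poincaré to that function gives $\int\operatorname{Var}(\rho_I)\,d\nu\le C_P(\rho)$.

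For a log-concave law with log-Laplace transform $\Lambda$, let $K_j=\nabla^j\Lambda(0)$ be its cumulant tensors. Define the Appell tensors by
$$e^{\langle y,x\rangle-\Lambda(y)}=\sum_j\langle y^{\otimes j},\mathcal A_j(x)\rangle/j!.$$

**Lemma 1.** *Let $C_P\ge1$ bound the Poincaré constant. For $j\ge1$, we have $\|\langle T,\mathcal A_j\rangle\|_{L^2}\le j!\,C_P^{j/2}|T|$. For $a,b\ge1$, the tensor $K_{a+b}$, viewed as an $n^a\times n^b$ matrix, has operator norm at most $C_{a,b}C_P^{(a+b)/2}$.*

*Proof.* The derivatives of $\langle T,\mathcal A_j\rangle$ of orders $0,\dots,j-1$ have mean zero. Its $j$-th derivative is $j!$ times the symmetrization of $T$. Applying Poincaré $j$ times proves the first claim, and hence bounds the operator norm of $\mathbb E[\mathcal A_a\otimes\mathcal A_b]$.

The generating function of these expectations is $e^{\Lambda(y+y')-\Lambda(y)-\Lambda(y')}$. So $\mathbb E[\mathcal A_a\otimes\mathcal A_b]$ is a sum of tensor products of cumulants, over the partitions in which every block meets both groups of indices. The one-block partition gives $K_{a+b}$. The other terms are bounded by induction. ∎

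For $j\ge3$, contracting $a$ pairs of indices therefore gives
$$|\operatorname{tr}^aK_j|^2\le C_jC_P^j\,n^{\max(a,1)}. \tag{2}$$
For $a=0$, use the $n\times n^{j-1}$ flattening. For $0<2a<j$, apply a flattening to $I^{\otimes a}$. For $2a=j$, pair $I$ with $I^{\otimes(a-1)}$.

## B Proof of Theorem 1

### B.1 Conventions

Put $m=k+1$, $t=d/n$ and $D=10m+10$. Then $t\le n^{-1/m}$ and $nt^m\le n^{-m\zeta}$. We may assume that $n$ is large, since the left side of (1) is at most 2 for $q=0$.

Let $\lambda=n^\eta$, where the small constant $\eta>0$ is chosen last. We write $x\lesssim y$ if $x\le C_1\lambda^{C_2}y$, where $C_2$ depends only on $k$ and $C_1$ may depend on all fixed parameters. An event is *likely* if it fails with probability $O(n^{-D})$. By (F2), a polynomial of bounded degree in a log-concave vector exceeds $\lambda$ times its $L^2$ norm with superpolynomially small probability.

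A centered log-concave vector $W\in\mathbb R^n$ is *regular* if its covariance $A$ satisfies $\operatorname{tr}A=n$ and $\|A\|\le\lambda^2$. We allow $A$ to be singular. Let $\gamma$ denote a standard Gaussian density and $\mathrm{He}_\alpha$ the Hermite polynomials.

In Lemmas 2 and 3, $W$ is regular, $s\le m$, and $Y=\Theta W$. Here $\Theta$ is an $s\times n$ matrix with independent $N(0,1/n)$ entries, independent of $W$. Given $\Theta$ and a vector-valued function $f$ of $W$, let $h_f$ be the density of $B\mapsto\mathbb E[f\mathbf 1_{Y\in B}]$. Put $h=h_1$ and $b_\alpha(f)=\mathbb E[f\,\mathrm{He}_\alpha(Y)\mid\Theta]$.

### B.2 Lemmas

**Lemma 2 (local expansion).** *Suppose $\mathbb E|f|^2\le n^2$. For fixed $D'$, and fixed $R$ large enough in terms of $m$ and $D'$, with probability $1-O(n^{-D'})$ over $\Theta$,*
$$\max_{|\beta|\le m}\ \sup_z\Big|\partial^\beta\Big(h_f-\gamma\sum_{|\alpha|\le R}b_\alpha(f)\,\mathrm{He}_\alpha/\alpha!\Big)(z)\Big|\le n^{-D'}.$$

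*Proof.* Let $W'$ be an independent copy of $W$, and let $f'=f(W')$. Put
$$\xi=|W|^2/n-1,\qquad \xi'=|W'|^2/n-1,\qquad \xi''=\langle W,W'\rangle/n.$$
By (F1) and (F2), each has $L^r$ norm $O_r(\lambda^2n^{-1/2})$. For $\theta\sim N(0,I/n)$,
$$\mathbb E_\theta\big[e^{a\theta\cdot W-a^2/2}\,e^{a'\theta\cdot W'-a'^2/2}\big]=\exp\big(a^2\xi/2+a'^2\xi'/2+aa'\xi''\big). \tag{3}$$

Fix a frequency $\omega$, and put $u=|\omega|$ and $\theta=\Theta^\top\omega/u$. The Fourier transform of the error is $\mathbb E_W[f\psi_u(\theta\cdot W)]$, where
$$\psi_u(y)=e^{iuy}-e^{-u^2/2}\sum_{r\le R}(iu)^r\mathrm{He}_r(y)/r!.$$
Its second moment over $\theta$ is $\mathbb E[\langle f,f'\rangle\kappa_u]$, with $\kappa_u=\mathbb E_\theta[\psi_u(\theta\cdot W)\overline{\psi_u(\theta\cdot W')}]$.

Suppose that $|\xi|,|\xi'|,|\xi''|\le n^{-1/3}$. Keeping the terms of (3) of degree greater than $R$ in both $a$ and $a'$ gives
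$$|\kappa_u|\le e^{-u^2}\sum_{l>R}\frac{(2u^2n^{-1/3})^l}{l!}\le(2u^2n^{-1/3})^{R+1}e^{-u^2/2}.$$
The complementary event has superpolynomially small probability. On it, use $|\kappa_u|\le C(1+|W|+|W'|)^{2R}$ and Cauchy–Schwarz. These two bounds control all frequencies $u\le n$.

For $u>n$, the Hermite part of $\psi_u$ is negligible. The remaining part has second moment
$$\mathbb E\big[\langle f,f'\rangle e^{-u^2|W-W'|^2/(2n)}\big]\le n^2\big(\mathbb E e^{-u^2|W-W'|^2/n}\big)^{1/2}.$$
At least $n/(2\lambda^2)$ eigenvalues of $A$ are at least $1/2$. By (F3), for any fixed $l$, the vector $W-W'$ has an $l$-dimensional marginal with density at most $C_l$. The last display is therefore at most $C_ln^2(\sqrt n/u)^{l/2}$.

For large $R$ and $l$, the expected integral of $(1+|\omega|)^m$ times the absolute Fourier error is thus $O(n^{-2D'})$. Fourier inversion and Markov's inequality finish the proof. ∎

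**Lemma 3 (a bounded number of measurements).**

*(A) Let $|\beta|=m$, with all $s$ entries of $\beta$ positive. It is likely that $|\partial^\beta\log h(Y)|^2\lesssim n^{1-m}$ if $s=m$, and that $|\partial^\beta\log h(Y)|^2\lesssim n^{-s}$ if $s<m$.*

*(B) For $s=1$, it is likely that $\mathrm{TV}(h,\gamma)\lesssim n^{-1/2}$.*

*(C) For $s=1$, let $\widetilde W=A^{-1/2}W$ on the range of $A$, and let $M=\mathbb E[\widetilde W\widetilde W^\top\mid\Theta,Y]$. Then $\mathbb E\|M\|^r\le C_r$ for every $r$, and $\|\mathbb E(M-I)^2\|\lesssim1/n$.*

*Proof.* Given $W$, the vector $Y$ is Gaussian with covariance $(|W|^2/n)I$. So we can choose a constant $B\ge2$ such that $|Y|\le B\sqrt{\log n}$ is likely. Apply Lemma 2 with $D'=D+B^2+1$ and $R\ge 2m$. It is then likely that, on this ball, $h_f/\gamma$ and its derivatives up to order $m$ are within $n^{-D}$ of those of
$$F_f=\sum_{|\alpha|\le R}b_\alpha(f)\,\mathrm{He}_\alpha/\alpha!.$$

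*Cumulants of $Y$.* Let $c_\alpha$ be the cumulant of $Y$ given $\Theta$, minus that of $\gamma$. It vanishes for $|\alpha|=1$. Write $s(\alpha)$ for the size of the support of $\alpha$. Put $w(\alpha)=s(\alpha)-1$ if all entries of $\alpha$ are at most one, and $w(\alpha)=s(\alpha)$ otherwise. We claim that
$$\mathbb E c_\alpha^2\lesssim\min\big(n^{-w(\alpha)},\,n^{-|\alpha|/2}\big). \tag{4}$$

For $|\alpha|=2$, the left side is at most $2|A|^2/n^2\lesssim1/n$. For $j=|\alpha|\ge3$, the number $c_\alpha$ is $K_j(W)$ evaluated on rows of $\Theta$. Wick's formula bounds its second moment by
$$Cn^{-j}\max_{a\le a_0}|\operatorname{tr}^aK_j|^2,\qquad a_0=\sum_i\lfloor\alpha_i/2\rfloor\le\min\big(j/2,\ j-s(\alpha)\big).$$
Now (2) proves (4). Each $c_\alpha$ is a polynomial in $\Theta$, so it is likely that (4) also holds without the expectation for all $|\alpha|\le R$.

Give $c_\alpha$ the order $|\alpha|$. Let $G$ be a standard Gaussian vector. Since $\mathrm{He}_\alpha(z)=\mathbb E(z+iG)^\alpha$, the function $F_1$ is the truncation at order $R$ of the formal series
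$$F=\mathbb E_G\exp\Big(\sum_\alpha c_\alpha(z+iG)^\alpha/\alpha!\Big).$$
By (4), $|F_1-1|\lesssim n^{-1/2}$ on the ball. This proves (B).

*Part (A).* By (4) and Taylor's formula for the logarithm, we may replace $\log F_1$ by the order-$R$ truncation of $\log F$. On the ball, the error in each derivative of order at most $m$ is $\lesssim n^{-R/4}$. Also $\partial^\beta\log\gamma=0$, because $m\ge3$.

The coefficient of $c_{\alpha^1}\cdots c_{\alpha^r}$ in $\log F$ is a constant times the joint cumulant of the $r$ monomials $(z+iG)^{\alpha^l}$. By the Gaussian diagram formula, this cumulant is a sum over pairings of equal coordinates that connect all $r$ monomials. Each unpaired coordinate contributes a factor $z_i$. Hence the coefficient has three properties:

- it vanishes unless the supports of the $\alpha^l$ form a connected hypergraph;
- it involves only coordinates in the union of these supports;
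- its degree is at most $\sum_l|\alpha^l|-2(r-1)$.

A term that survives $\partial^\beta$ is therefore connected and covers all $s$ coordinates. It satisfies
$$\sum_lw(\alpha^l)\ge\sum_l\big(s(\alpha^l)-1\big)\ge s-1,$$
so by (4) its square is $\lesssim n^{1-s}$.

If $\sum_lw(\alpha^l)=s-1$, then no $\alpha^l$ has an entry above one, and $\sum_l|\alpha^l|=s-1+r$. The degree is then at most $s+1-r\le s$, so $\partial^\beta$ annihilates the term when $s<m$. In that case every surviving term has square $\lesssim n^{-s}$. This proves (A).

*Part (C).* Given $\Theta$, observing $Y$ amounts to observing $\tilde y=e\cdot\widetilde W$ for a unit vector $e$. Let $\varrho$ be the density of $\tilde y$. For a unit vector $u\perp e$, the two-dimensional bound in (F3) gives, for every $T\ge1$,
$$\mathbb E[(u\cdot\widetilde W)^2\mid\tilde y]\le T^2+Ce^{-cT}/\varrho(\tilde y).$$
Optimizing $T$ yields $\|M\|\le2\tilde y^2+C\log^2(3+1/\varrho(\tilde y))$. All moments of this bound are at most constants, by the one-dimensional bound in (F3).

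Now fix a unit vector $u$ and put $f=(u\cdot\widetilde W)\widetilde W-u$. By (F1) and (F2),
$$\mathbb Ef=0,\qquad\|\operatorname{Cov}f\|\lesssim1,\qquad\mathbb E|f|^2\le Cn.$$
We have $(M-I)u=h_f(Y)/h(Y)$ and $b_0(f)=0$. It is likely that $h(Y)/\gamma(Y)\ge1/2$, and unlikely events are controlled by the moments of $\|M\|$. So it suffices to prove $\mathbb E|b_r(f)|^2\lesssim1/n$ for $1\le r\le R$.

By (3), $\mathbb E|b_r(f)|^2=\mathbb E[\langle f,f'\rangle H_r]$, where $H_r$ is a homogeneous polynomial of degree $r$ in $\xi,\xi',\xi''$.

- For $r=1$, we have $H_1=\xi''$. The expectation is $|\mathbb E[f\otimes W]|^2/n\lesssim1/n$, by Lemma 1 for $K_3(\widetilde W)$.
- For $r=2$, we have $H_2=\xi\xi'+2\xi''^2$. The first term gives $|\mathbb E[f\xi]|^2\le\|\operatorname{Cov}f\|\,\mathbb E\xi^2\lesssim1/n$. The second gives $2n^{-2}|\mathbb E[f\otimes W\otimes W]|^2\le2n^{-2}\|\operatorname{Cov}(W\otimes W)\|\,\mathbb E|f|^2\lesssim1/n$.
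- For $r\ge3$, use $\mathbb E\langle f,f'\rangle^2=|\operatorname{Cov}f|^2\lesssim n$. Cauchy–Schwarz gives the bound $n^{(1-r)/2}\le1/n$. ∎

From now on, $\theta_1,\dots,\theta_d$ are independent $N(0,I/n)$ vectors. Let $X$ be an independent log-concave vector with covariance $\Sigma$ between $L^{-1}I$ and $2LI$. Let $\mathcal G_j$ be generated by $(\theta_i,\theta_i\cdot X)_{i\le j}$. The conditional law of $X$ given $\mathcal G_j$ is log-concave. Denote its mean by $a_j$ and its covariance by $A_j$.

**Lemma 4 (posteriors stay regular).** *It is likely that, for all $j\le d$,*
$$\|A_j\|\le\lambda,\qquad|a_j-\mathbb EX|^2\lesssim d,\qquad|\operatorname{tr}A_j-\operatorname{tr}\Sigma|\lesssim d+\sqrt n.$$

*Proof.* Assume $\mathbb EX=0$. Let $\tau$ be the first $j$ at which $\|A_j\|>\lambda$ or $\operatorname{tr}A_j/\operatorname{tr}\Sigma\notin[1/2,2]$, capped at $d$. For $j<\tau$, the centered posterior is regular after scaling by a bounded factor.

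Let $M$ be the matrix of Lemma 3(C) for this posterior and the direction $\theta_{j+1}$. Then
$$\mathbb E[M\mid\mathcal G_j]=I,\qquad A_{j+1}\preceq A_j^{1/2}MA_j^{1/2}.$$
For a fixed integer $l\ge2$, trace monotonicity and the Araki–Lieb–Thirring inequality give $\operatorname{tr}A_{j+1}^l\le\operatorname{tr}(A_j^lM^l)$. Moreover,
$$M^l\preceq I+l(M-I)+C_l(1+\|M\|)^{l-2}(M-I)^2.$$
The factor $(1+\|M\|)^{l-2}$ exceeds $\lambda$ with superpolynomially small probability. Lemma 3(C) thus gives
$$\mathbb E[\operatorname{tr}A_{j+1}^l\mid\mathcal G_j]\le(1+C_l\lambda^C/n)\operatorname{tr}A_j^l,$$
where the exponent $C$ does not depend on $l$. For small $\eta$ we have $d\lambda^C\le n$, so $\mathbb E\operatorname{tr}A_\tau^l\le C_ln$. Taking $l\ge(D+1)/\eta$ makes $\|A_\tau\|\le\lambda$ likely.

Next, $|a_{j+1}-a_j|^2\le\lambda\|M\|$ for $j<\tau$. Burkholder's inequality for Hilbert-space martingales gives $\mathbb E|a_{j\wedge\tau}|^{2l}\le C_l(d\lambda)^l$. So it is likely that $|a_j|^2\le d\lambda^2$ for all $j\le\tau$.

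Finally, $\operatorname{tr}A_j=\mathbb E[|X|^2\mid\mathcal G_j]-|a_j|^2$. By Jensen's inequality, (F1) and (F2), it is likely that the first term is within $\lambda\sqrt n$ of $\operatorname{tr}\Sigma$ for all $j$. On these events neither stopping condition holds at $\tau$, so $\tau=d$. ∎

**Lemma 5 (one group).** *Suppose also that $X=X_0+n^{-4}G$, with $X_0$ log-concave and $G$ an independent standard Gaussian. Let $\rho_j$ be the density of $(\theta_i\cdot X)_{i\le j}$ given the directions, and put $N_j=N(\theta_j\cdot\mathbb EX,\operatorname{tr}\Sigma/n)$. There is $c>0$ such that, with probability $1-O(n^{-2})$, for all $j\le d$,*
$$\int|\nabla^m\log\rho_j|^2\rho_j\le n^{-c},\qquad\mathrm{TV}(\rho_j,\rho_{j-1}\otimes N_j)\le n^{-c},\qquad\operatorname{Cov}\rho_j\preceq4LI.$$

*Proof.* Except with exponentially small probability, the Gram matrix of the directions lies between $I/2$ and $2I$. This gives the third claim.

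It also gives a crude bound. Let $\Gamma\succeq n^{-8}I/2$ be the covariance of the projected Gaussian noise. The tensor $\nabla^m\log\rho_j(z)$ is the $m$-th posterior cumulant of $\Gamma^{-1}$ times the projection of $X_0$. That posterior is log-concave, with covariance at most $\Gamma^{-1}$ by Brascamp–Lieb. Hence (F2) gives, for every $z$,
$$|\nabla^m\log\rho_j(z)|^2\le Cn^{9m}. \tag{5}$$

Fix a multi-index $\beta$ with $|\beta|=m$ and support $S$. Then $\partial^\beta\log\rho_j$ equals the same derivative of the conditional log-density of the measurements in $S$, given the other measurements. By exchangeability, Lemma 4 applies to the posterior given those other measurements. The directions in $S$ are independent of that posterior, so Lemma 3(A) applies after centering and scaling.

There are $O(d^s)$ multi-indices with support of size $s$. Outside an event of joint probability $O(n^{m-D})$, at the observed point,
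$$|\nabla^m\log\rho_j|^2\lesssim d^mn^{1-m}+\sum_{1\le s<m}d^sn^{-s}\lesssim nt^m+t.$$
By Markov's inequality, with probability $1-O(n^{-3})$ over the directions, the exceptional event has conditional probability at most $n^{m+3-D}$. By (5), it contributes $O(1/n)$ to the integral.

For the second claim, Lemmas 3(B) and 4 show that it is likely that the conditional law of $\theta_j\cdot X$ is within $\lesssim n^{-1/2}$ of $N(\theta_j\cdot a_{j-1},\operatorname{tr}A_{j-1}/n)$. It is also likely that this Gaussian is within $\lesssim\sqrt t$ of $N_j$. Apply Markov's inequality as before.

Now take a union bound over $j$, and choose $\eta$ small enough to absorb the powers of $\lambda$. ∎

Lemma 5 controls each log-density only under its own law. The next lemma transfers this control to the other group.

**Lemma 6 (two groups).** *Fix $\vartheta,c>0$. For each $n$, let $\rho_0,\rho_1$ be smooth positive log-concave densities on a common Euclidean space. Suppose that their Poincaré constants are $O(\log n)$, and that*
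$$\int|\nabla^m\log\rho_a|^2\rho_a\le n^{-c}\quad(a=0,1),\qquad\int\min(\rho_0,\rho_1)\ge\vartheta.$$
*Then there is a polynomial $q$ of degree at most $k$ such that $\log(\rho_0/\rho_1)-q\to0$ in probability under both laws. In particular, the left side of (1) for this pair tends to zero.*

*Proof.* Choose a polynomial $q_a$ of degree at most $k$ so that $r_a=\log\rho_a-q_a$ and its derivatives up to order $k$ have mean zero under $\rho_a$. This is a triangular linear system. Iterating Poincaré gives
$$\int(r_a^2+|\nabla r_a|^2)\rho_a=O(n^{-c/2}). \tag{6}$$
Put $q=q_0-q_1$, so that $\log(\rho_0/\rho_1)=q+r_0-r_1$.

Fix $\delta\in(0,1/2)$, and consider
$$O=\{|\log(\rho_0/\rho_1)|\le\log(8/\vartheta),\ |r_0|\le\delta/2,\ |r_1|\le\delta/2\}.$$
Under the measure $\min(\rho_0,\rho_1)$, the first condition fails on mass at most $\vartheta/4$. By (6), the other two fail on mass $o(1)$. Thus $\rho_0(O)\ge\vartheta/2$ for large $n$. Since $q$ is bounded on $O$, (F2) gives $\|q\|_{L^2(\rho_0)}\le C_0$, with $C_0$ depending only on $k$ and $\vartheta$.

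Let $g=\chi((r_0^2+r_1^2)/\delta^2)$, where $\chi$ is a smooth function with values in $[0,1]$, equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. Then $g=0$ on $O$. Wherever $\nabla g\ne0$ and $|q|\le T$, we have $\rho_0\le e^{T+1}\rho_1$. By (6), for each fixed $T$,
$$\int_{|q|\le T}|\nabla g|\,\rho_0=O(n^{-c/4}). \tag{7}$$

Apply (F4) to $\rho_0$ and $g$, and put $\bar g=\mathbb E_{\rho_0}g$. Fix $\kappa\in(0,1/4)$. Except for needles of total $\nu$-mass at most $2\kappa^2$, the standard deviation $\sigma_I$ is $O(\sqrt{\log n}/\kappa)$ and $\|q\|_{L^2(\rho_I)}\le C_0/\kappa$.

On such a needle, consider the interval between the $\kappa$- and $(1-\kappa)$-quantiles. By (F3), the density on it is at least $c'\kappa/\sigma_I$. The interval lies within $\sigma_I/\sqrt\kappa$ of the mean. By (F3) and equivalence of norms for univariate polynomials, $|q|\le T$ on it, for some $T=T(k,\vartheta,\kappa)$. The oscillation of $g$ on this interval is therefore at most
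$$\frac{C\sigma_I}{\kappa}\int_{|q|\le T}|\nabla g|\,d\rho_I.$$
Since $\mathbb E_{\rho_I}g=\bar g$, the quantity $\mathbb E_{\rho_I}|g-\bar g|$ is at most $4\kappa$ plus twice this oscillation. On point needles it is zero.

Integrating over the needles and using (7) gives
$$\mathbb E_{\rho_0}|g-\bar g|\le2\kappa^2+4\kappa+o(1).$$
As $\kappa$ is arbitrary, the left side tends to zero. Since $g=0$ on $O$ and $\rho_0(O)\ge\vartheta/2$, it follows that $\bar g\to0$. Thus $r_0,r_1\to0$ in $\rho_0$-probability, and by symmetry in $\rho_1$-probability.

The last assertion follows from the identity $\rho_0-\rho_1=\tanh\big(\tfrac12\log(\rho_0/\rho_1)\big)(\rho_0+\rho_1)$. ∎

### B.3 Proof of Theorem 1

*Smoothing.* Let $f$ be an isotropic log-concave density on $\mathbb R^n$, and let $|v|\le\epsilon/9$ with $\epsilon<1/2$. Log-concavity and (F3) give
$$f(x+v)\ge f\big(\tfrac{x}{1-\epsilon}\big)^{1-\epsilon}f(v/\epsilon)^\epsilon\ge e^{-C\epsilon n\log n}f\big(\tfrac{x}{1-\epsilon}\big).$$
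The same bound holds for $v=0$. Integrating this common minorant shows that translation by $v$ changes $f$ by at most $Cn^2|v|$ in total variation.

After whitening, it follows that adding $n^{-4}G$ changes each group by $O(1/n)$ in total variation. This changes the left side of (1) by $O(1/n)$, so we may add this noise.

*Gaussian directions.* Statement (1) is invariant under invertible linear maps of $\mathbb R^d$, and the span of $\theta_1,\dots,\theta_d$ is uniformly distributed. We may therefore use these directions in place of $V$. Work on the event of Lemma 5 for both groups. Write $\rho_{a,j}$ and $N_{a,j}$ for the corresponding laws, and put $\omega_j=\int\min(\rho_{0,j},\rho_{1,j})$, with $\omega_0=1$.

*Conclusion.* Fix $\vartheta\in(0,1)$. If $\omega_d\ge\vartheta$, then Lemma 6 gives (1) with error $o(1)$. Otherwise, let $j$ be the first index with $\omega_j<\vartheta$. There are two cases.

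- If $\omega_j\ge\vartheta^2/2$, take the polynomial $q$ given by Lemma 6 for the first $j$ coordinates.
- If $\omega_j<\vartheta^2/2$, use Lemma 5 to get $\omega_j\ge\omega_{j-1}\int\min(N_{0,j},N_{1,j})-o(1)$. The two Gaussians then have overlap at most $\vartheta/2+o(1)$. They approximate the two laws of coordinate $j$. Take the quadratic $q=\log(N_{0,j}/N_{1,j})$ in that coordinate.

In either case, $q$ depends on a set of coordinates whose marginals $\mu_0,\mu_1$ have overlap at most $\vartheta+o(1)$ and satisfy (1) with error $o(1)$.

Put $H=\tanh(q/2)$. The error in (1) for all $d$ coordinates is at most
$$\int(1-H)\,dQ_0+\int(1+H)\,dQ_1=2-\int H\,(\mu_0-\mu_1)=2-\int\frac{(\mu_0-\mu_1)^2}{\mu_0+\mu_1}+o(1).$$
By Cauchy–Schwarz, the last integral is at least $2\,\mathrm{TV}(\mu_0,\mu_1)^2$. The error is therefore at most $4\vartheta+o(1)$.

All estimates are uniform in $P_0$, $P_1$ and $d$, and $\vartheta$ is arbitrary. This proves the theorem. ∎

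## C Proofs of the Consequences

**Corollary 1.** Let $\sigma=Q_0+Q_1$ and $e=Q_0-Q_1-\tanh(q/2)\sigma$. The signed measure $e$ satisfies $\int|de|\le\varepsilon_n$ and $|e|\le2\sigma$.

The classifier $\mathbf 1\{q>0\}$ has advantage at least $\frac12\int|\tanh(q/2)|\,d\sigma-\varepsilon_n/2$. Also,
$$\mathrm{TV}(Q_0,Q_1)\le\tfrac12\int|\tanh(q/2)|\,d\sigma+\varepsilon_n/2. \tag{8}$$
These two bounds prove (A).

Put $b=\|q\|_{L^2(\sigma)}$. By (8), $\mathrm{TV}\le\min(1,b)+\varepsilon_n/2$, so we may assume $b>0$. By (F2), $|q|\ge c_kb$ on a set of $\sigma$-measure at least $1/2$. Hence
$$\int q\tanh(q/2)\,d\sigma\ge c_k'\,b\min(1,b).$$
Cauchy–Schwarz gives $|\int q\,de|\le b\sqrt{2\varepsilon_n}$. Testing with $q/b$ yields $\mathrm{nMMD}_k\ge c_k'\min(1,b)-\sqrt{2\varepsilon_n}$, which proves the upper bound in (B). The lower bound is Cauchy–Schwarz against $|Q_0-Q_1|\le\sigma$. ∎

**Proposition 1.** Let $\phi$ be a basis of the polynomials of degree at most $k$. Put $v=\mathbb E_{Q_0}\phi-\mathbb E_{Q_1}\phi$ and $B=\mathbb E_{Q_0}\phi\phi^\top+\mathbb E_{Q_1}\phi\phi^\top$. Then $\mathrm{nMMD}_k^2=v^\top B^{-1}v$.

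Both this quantity and its plug-in estimate are independent of the basis, so we may take $B=I$. Then $|v|\le\sqrt2$, and by (F2) each coordinate of $\phi$ has bounded fourth moment. With $N$ samples per group,
$$\mathbb E|\hat B-I|^2\le C_kr^2/N,\qquad\mathbb E|\hat v-v|^2\le r/N.$$
Chebyshev's inequality proves the claim. ∎

**Corollary 2.** Apply Corollary 1(B), with $L=1$, to $S^{-1/2}U^\top X$. Every linear image has matching moments up to order $k$, so $\mathrm{nMMD}_k=0$. Orthonormalization does not change total variation. Finally, every unit vector in the range of $U$ has variance at least $\lambda_{\min}(S)$. ∎

## D Proof of Theorem 2

Keep $m=k+1$ and $t=d/n$. Now $nt^m\ge n^{m\zeta}$.

**A separation bound.** Suppose that $Q_0,Q_1$ are isotropic and log-concave, with equal moments up to order $k$. Put $T=K_m(Q_0)-K_m(Q_1)$, and let $f=\langle T,\mathcal A_m\rangle$, using the Appell tensor of $Q_1$.

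Then $\mathbb E_{Q_1}f=0$ and $\mathbb E_{Q_0}f=|T|^2$. The derivatives of $f$ of orders $1,\dots,k$ have mean zero under both laws. As in Lemma 1, both variances are at most $C(\log n)^m|T|^2$. Thresholding $f$ at $|T|^2/2$ gives
$$\mathrm{TV}(Q_0,Q_1)\ge1-C(\log n)^m/|T|^2. \tag{9}$$

**Product examples.** Let $\psi$ be a smooth compactly supported function with nonzero integral. For small $\epsilon$, the densities $\gamma\pm\epsilon\psi^{(m)}$ on $\mathbb R$ are isotropic and log-concave. Their moments agree up to order $k$ and differ at order $m$. Let $P_0,P_1$ be their $n$-fold products.

With $\Pi=VV^\top$, we have $|T|^2=c\sum_{i,j}\Pi_{ij}^m$ for a constant $c>0$. By convexity, the diagonal terms sum to at least $nt^m$. If $k$ is odd, all terms are nonnegative, and (9) proves (B).

For uniform $V$ and any $k$, concentration on the sphere gives $\max_{i\ne j}|\Pi_{ij}|\le C\sqrt{d\log n}/n$ with probability tending to one. Since $\sum_{i,j}\Pi_{ij}^2=d$, the off-diagonal terms contribute at most
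$$d\,\big(C\sqrt{d\log n}/n\big)^{m-2}=o(nt^m)$$
in absolute value. The last step uses $d^{m/2}\ge n^{1+\zeta}$. This proves (A) for $k\ge3$.

**The case $k=2$.** Let $\Gamma$ be the symmetrization of an $n\times n\times n$ array of independent standard Gaussians. Standard Gaussian norm bounds show that, with probability tending to one,
$$\sup_{|u|=|v|=|w|=1}|\Gamma(u,v,w)|\le C\sqrt n,\qquad\sup_{|u|=1}|\Gamma(u,\cdot,\cdot)|\le Cn.$$

For fixed $V$, let $\Gamma_V$ be the restriction of $\Gamma$ to the range of $V$. Then $|\Gamma_V|^2$ is chi-squared with $\binom{d+2}{3}$ degrees of freedom, so it is below $d^3/12$ with probability at most $e^{-cd^3}$. An $n^{-3}$-net of $St(n,d)$ has at most $e^{Cnd\log n}$ points, and $d^2\gg n\log n$. Also $|\Gamma|\le Cn^{3/2}$ on the event above. We can therefore fix a $\Gamma$ that satisfies both norm bounds and has $|\Gamma_V|^2\ge d^3/20$ for every $V$.

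Put $E(u)=c_0\Gamma(u,\cdot,\cdot)/n$, with $c_0$ a small constant. Let $U$ be a standard Gaussian conditioned on $|U|\le2\sqrt n$. On this ball, $\|E(u)\|\le1/2$. Given $U$, draw $Y_\pm\sim N(0,I\pm E(U))$.

Up to a constant, twice the negative log-density of $(U,Y_\pm)$ is
$$|u|^2+\log\det(I\pm E(u))+y^\top(I\pm E(u))^{-1}y.$$
The last term is jointly convex. The second derivative of the middle term in direction $v$ is at least $-4|E(v)|^2\ge-|v|^2$. So the joint law is log-concave, and hence so is the law of $X_\pm=U+Y_\pm$.

Write $\operatorname{Cov}U=sI$, where $s\in[1/2,1]$. Both $X_+$ and $X_-$ have mean zero and covariance $(1+s)I$. Their third cumulants are $\pm3sc_0\Gamma/n$. After rescaling to isotropic position, $|T|^2\ge c\,d^3/n^2$ for every $V$. By (9), this proves (A) and (B) for $k=2$.

Finally, the characteristic functions of $X_+$ and $X_-$ differ at $\omega$ by at most
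$$e^{-|\omega|^2/4}\,\mathbb E|\omega^\top E(U)\omega|\le Cn^{-1/2}|\omega|^2e^{-|\omega|^2/4}\le C'n^{-1/2}.$$
This uniform bound persists under rescaling and projection. By Bochner's theorem, the squared RBF MMD is the average of the squared difference of the characteristic functions against a probability measure. This proves (C). ∎
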